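# Optimal Conservatism of Confidence-Band Ambiguity Sets for Fully Adaptive Distributionally Robust Unit Commitment

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines how accurately an ambiguity set built from $k$ one-dimensional aggregates of the forecasting errors can bound the expected cost of fully adaptive redispatch. The errors lie in a known convex body. The cost is convex and piecewise linear of order $r\ge2$, meaning that it is a linear combination of maxima of $r+1$, but not of $r$, affine functions. For every such cost we construct a distribution under which any such set containing it overestimates the expected cost by at least a constant times $k^{-r/(r-1)}$, however the aggregates are selected. Suitably randomized aggregates attain this rate for every distribution. With $n$ independent samples, the minimax conservatism has exact order $k^{-r/(r-1)}+n^{-1/2}$. For bounded densities it has exact order $k^{-(r+1)/(r-1)}+n^{-1/2}$. The constants depend on the cost, the support, the confidence level and any density bound. Hence no fixed number of bands makes the conservatism vanish, and order $n^{(r-1)/(2r)}$ bands are necessary and sufficient for root-$n$ accuracy over all distributions.**

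***Index Terms*—Ambiguity, confidence bands, distributionally robust optimization, lower bounds, ridge functions, unit commitment.**

## NOMENCLATURE

| Symbol | Meaning |
|---|---|
| $\xi,\ d$ | Vector of forecasting errors and its dimension. |
| $\Omega$ | Compact convex set with nonempty interior containing $\xi$. |
| $\mathcal P_0(\Omega)$ | All probability distributions on $\Omega$. |
| $n,\ k$ | Numbers of samples and of aggregates. |
| $f,\ r$ | Recourse cost and its order. |
| $M_r(x)$ | $\max\{0,x_1,\dots,x_r\}$. |
| $w$ | Largest width of a confidence band. |
| $I[\cdot],\ \delta_0$ | Indicator function and unit mass at the origin. |
| $\hat g(\eta)$ | $\int g(x)e^{-\mathrm i\eta\cdot x}dx$. Its support is the spectrum of $g$. |
| $c,\ C$ | Positive constants, independent of $k$, $n$, the aggregates and the distribution. They may change between occurrences. |

## I. INTRODUCTION

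Distributionally robust unit commitment (UC) schedules generators against the worst distribution that is compatible with historical data. Duan, Jiang, Fang and Liu [1] avoid multivariate statistics in this problem by placing confidence bands on the cumulative distribution functions (CDFs) of scalar aggregates of the errors: the system imbalance and one flow deviation per line. Under their affine policy the cost depends only on the imbalance, so one band suffices for the overestimate of expected cost to vanish as data accumulate.

Reference [1] closes with two limitations: dependence between aggregates is ignored, and the recourse is not fully adaptive. It suggests carrying its ambiguity set over to a fully adaptive model. The cost then depends on several aggregates jointly. More bands can be added, and the question is how many are needed.

Earlier work does not give this number. Ambiguity sets based on tests of all linear projections are asymptotically consistent [2], and [3] studies when projection measurements can certify a decision. Perturbations invisible to finitely many projections are classical in tomography [4], [5]. Quantitative Cramér–Wold theorems [6], [7] bound transport distances by distances between projections. With bands in all directions, [6] gives conservatism $O(n^{-1/(d+2)})$ for a Lipschitz cost.

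The dual problem is approximation by sums of $k$ ridge functions. On Sobolev classes of smoothness $a$, the sharp rate is $k^{-a/(d-1)}$ [8], [9], and its exponent tends to zero with the dimension. On the variation space of shallow ReLU networks, the uniform rate $k^{-1/2-3/(2d)}$ is available [10]. Lower bounds for individual radial functions appear in [11], [12]. Our problem differs in requiring a majorant on all of $\Omega$ whose excess is small under the true distribution. Both exponents found here exceed one in every dimension.

For each piecewise linear cost of order $r\ge2$ on a convex body, we prove the following results, which to our knowledge are new.

1) *Lower bound:* One distribution forces conservatism of order $k^{-r/(r-1)}$ for every $k$ and every selection of aggregates, including selections made with knowledge of that distribution.
2) *Attainability:* Random aggregates, drawn without the data, match this bound for every distribution. Bands of width $w$ add only $O(w)$. For $r\ge3$, aggregates fixed deterministically in advance cannot match it.
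3) *Regular distributions:* For each distribution whose density is bounded above and away from zero, the best conservatism with exact marginals has order $k^{-(r+1)/(r-1)}$.

Section II defines the ambiguity sets and the order. Section III states the bounds and applies them to UC. Section IV gives network examples, and Section V concludes. The two main constructions are in the appendices.

## II. AMBIGUITY SETS FOR SCALAR AGGREGATES

### A. Ambiguity Set and Conservatism

Let $\theta_1,\dots,\theta_k\in\mathbb R^d$. We call $\mathcal P\subseteq\mathcal P_0(\Omega)$ a *$k$-aggregate set* if membership of a distribution depends only on its $k$ marginals, the distributions of $\theta_j\cdot\xi$. The main example is the *band set*

$$\mathcal P=\{\mathbb Q\in\mathcal P_0(\Omega):\ \underline P_j(t)\le\mathbb Q[\theta_j\cdot\xi\le t]\le\overline P_j(t)\ \ \forall j,t\},\tag{1}$$

whose width is $w=\sup_{j,t}(\overline P_j(t)-\underline P_j(t))$. The Dirichlet bands of [1] may be used in (1). If $\mathbb P\in\mathcal P$ is the true distribution, the conservatism is

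$$\Delta=\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}f-\mathbb E_{\mathbb P}f.\tag{2}$$

A *ridge sum* is a function $g(\xi)=\sum_jg_j(\theta_j\cdot\xi)$ with absolutely continuous profiles $g_j$. Its variation is $V(g)=\sum_j\int|g_j'|$, each integral being over the projection of the domain. Integration by parts shows that any two members of (1) satisfy

$$|\mathbb E_{\mathbb Q}g-\mathbb E_{\mathbb P}g|\le wV(g).\tag{3}$$

### B. Order of the Recourse Cost

Suppose that redispatch is a linear program, feasible and bounded for $\xi\in\Omega$, whose right-hand side contains the errors and the first-stage schedule. By duality its value is

$$f(\xi)=\max_i\{\pi_i\cdot\xi+c_i\},\tag{4}$$

with finitely many price vectors $\pi_i$. Only the offsets $c_i$ depend on the schedule.

The *order* of $f$ is the least $r$ such that, on $\Omega$, $f$ is a finite linear combination of maxima of at most $r+1$ affine functions. Such representations come from [13], and [14] characterizes the least $r$ on the whole space. We need the following form of their reduction on a bounded domain.

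*Lemma 1:* Let $\ell_0,\dots,\ell_j$ be affine, $j\ge1$, and let $L=(\ell_i-\ell_0)_{i=1}^j$. If $0\notin\operatorname{int}L(\Omega)$, then on $\Omega$ the function $\max_i\ell_i$ is a signed sum of fewer than $2^j$ maxima of proper subfamilies.

*Proof:* Separation gives a nonzero vector $(a_i)$ with $\sum a_i=0$ and $\sum a_i\ell_i\ge0$ on $\Omega$. Put $T=\{i:a_i<0\}$. Then $\min_{i\in T}\ell_i\le\max_{i\notin T}\ell_i$ on $\Omega$, and therefore

$$\sum_{S\subseteq T}(-1)^{|S|}\max_{i\notin S}\ell_i=0.$$

Indeed, at each point, adding or removing an index that attains the minimum pairs off the terms. Solve for the term $S=\emptyset$. ■

Since $\max_i\ell_i=\ell_0+M_j\circ L$, repeated use of Lemma 1 writes $f$ as an affine function plus a linear combination of terms $M_j\circ L$ with $j\le r$. In each term, $L$ is onto $\mathbb R^j$ and $L^{-1}(0)$ meets the interior of $\Omega$. We call such terms *essential*. In particular, $r\le d$.

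If $r\le1$, then $f$ is a finite ridge sum, and (3) gives $\Delta\le Cw$ with a fixed number of bands. This covers the objective in [1]. From now on $r\ge2$.

## III. OPTIMAL CONSERVATISM UNDER FULLY ADAPTIVE RECOURSE

### A. Lower Bounds

The next lemma gives a perturbation that raises the expected cost and is invisible to the chosen aggregates. Its pointwise envelope does not depend on their directions.

*Lemma 2:* Let $f$ have order $r\ge2$. There are affine coordinates $(y,z)\in\mathbb R^r\times\mathbb R^{d-r}$ in which $U=\{|y|\le1,|z|\le1\}\subseteq\Omega$ and the following holds. For any $k\ge1$ directions, there are $1\le R\le Ck^{1/(r-1)}$ and a smooth function $\nu$ supported in $|y|<1$ such that the signed measure $\mu=\nu(y)\,dy\,dz$ on $U$ has zero mass, has zero marginal in each of these directions, and satisfies

$$\int f\,d\mu\ge cR^{-r-1},\qquad|\nu(y)|\le\frac{C}{1+R|y|},\qquad\|\nu\|_2\le CR^{-r/2}.\tag{5}$$

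*Proof:* See Appendix A. ■

*Theorem 1:* Let $f$ have order $r\ge2$ on $\Omega$.

(a) There is a distribution $\mathbb P^*$ with a density such that, for every $k\ge1$, every $k$-aggregate set containing $\mathbb P^*$ has $\Delta\ge ck^{-r/(r-1)}$.

(b) If $\mathbb P$ has density at least $\underline p>0$ on $\Omega$, then every $k$-aggregate set containing $\mathbb P$ has $\Delta\ge c\,\underline p\,k^{-(r+1)/(r-1)}$.

*Proof:* Let $\mathbb P^*$ have density proportional to $1/|y|$ on $U$, which is integrable because $r\ge2$. By (5), $R|\nu(y)|\le C/|y|$. Hence $\mathbb Q=\mathbb P^*+c'R\mu$ is a probability distribution for a small constant $c'>0$. It has the same $k$ marginals as $\mathbb P^*$, so it belongs to the set. Its expected cost is larger by at least $cR^{-r}$, which proves (a). For (b), use $\mathbb Q=\mathbb P+c'\underline p\,\mu$ and $|\nu|\le C$. ■

*Remark 1:* If the directions are fixed first, take $\mathbb P$ and $\mathbb Q$ to be the normalized negative and positive parts of $\mu$. Since $\|\nu\|_1\le C\|\nu\|_2$, (5) gives $\Delta\ge ck^{-(r+2)/(2r-2)}$. For $r\ge3$, this shows that the randomization in Theorem 2(a) cannot be replaced by one deterministic choice.

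### B. Matching Upper Bounds

*Lemma 3:* Let $r\ge2$ and $K=[-\frac12,\frac12]^r$. For every $k\ge C$ there are ridge sums $g,e$, on a common set of at most $k$ directions, with

$$|M_r-g|\le e\ \text{ on }K,\qquad V(g)+V(e)\le C.\tag{6}$$

They can be chosen in either of two ways:

(a) randomly, with (6) holding for every draw and $\mathbb E\,e(x)\le Ck^{-r/(r-1)}$ for every $x\in K$;

(b) deterministically, with $\int_Ke\le Ck^{-(r+1)/(r-1)}$.

*Proof:* See Appendix B. ■

*Theorem 2:* Let $f$ have order $r\ge2$ on $\Omega$, and let $k\ge1$.

(a) There is a random choice of at most $k$ directions, depending only on $f$, $\Omega$ and $k$, with the following property. For each $\mathbb P\in\mathcal P_0(\Omega)$ there is a function $Z\ge0$ of the draw, with $\mathbb EZ\le Ck^{-r/(r-1)}$, such that every band set on these directions containing $\mathbb P$ has $\Delta\le Z+Cw$.

(b) There are at most $k$ fixed directions such that, whenever $\mathbb P$ has density at most $\overline p$, every band set on them containing $\mathbb P$ has $\Delta\le C(\overline p\,k^{-(r+1)/(r-1)}+w)$.

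*Proof:* For bounded $k$ the claims follow from $\Delta\le\max f-\min f$. Otherwise, divide the directions equally among the affine part and the essential terms of $f$. The affine part and the terms with $j=1$ are ridge functions, so (3) applies to them.

For a term $M_j\circ L$ with $2\le j\le r$, homogeneity lets us assume $L(\Omega)\subseteq[-\frac12,\frac12]^j$. Compose the functions of Lemma 3 with $L$. For every $\mathbb Q$ in the band set, (3) and (6) give

$$|\mathbb E_{\mathbb Q}[M_j\circ L]-\mathbb E_{\mathbb P}[M_j\circ L]|\le2\,\mathbb E_{\mathbb P}[e\circ L]+Cw.\tag{7}$$

In case (a), Fubini's theorem bounds the mean of the first term by $Ck^{-j/(j-1)}$. In case (b), $L\xi$ has density at most $C\overline p$, so that term is at most $C\overline p\,k^{-(j+1)/(j-1)}$. Both rates are slowest at $j=r$. Sum over the terms. ■

### C. Trade-Off Between Bands and Data

Fix $0<\alpha\le1/4$. A *method* maps $n$ independent samples, and possibly auxiliary randomness, to $k$ directions and a $k$-aggregate set. It has *accuracy* $\varepsilon$ on a class of distributions if, for each $\mathbb P$ in the class, the event $\{\mathbb P\in\mathcal P,\ \Delta\le\varepsilon\}$ has probability at least $1-\alpha$.

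*Theorem 3:* Let $f$ have order $r\ge2$ on $\Omega$. For all $k,n\ge1$, up to factors depending only on $f$, $\Omega$ and $\alpha$, the best accuracy is

$$k^{-r/(r-1)}+n^{-1/2}\tag{8}$$

on $\mathcal P_0(\Omega)$, and

$$k^{-(r+1)/(r-1)}+n^{-1/2}\tag{9}$$

on the distributions with density at most $2/\operatorname{vol}\Omega$. Band sets attain both rates. Any larger density bound also gives (9), with factors that depend on that bound.

*Proof:* The Vapnik–Chervonenkis inequality, in its chaining form [15], states that with probability at least $1-\alpha/2$ the empirical and true probabilities of all half-spaces differ by at most $C\sqrt{(d+\ln(2/\alpha))/n}$. Use bands of this half-width around the empirical CDFs in Theorem 2. In case (a), apply Markov's inequality to $Z$ at level $\alpha/2$. This proves the upper bounds.

Theorem 1 holds for every realized choice of directions, so it gives the first terms of the lower bounds.

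For the second terms, let $\mathbb P_0$ be uniform on $\Omega$. Let $\varphi$ be $f-\mathbb E_{\mathbb P_0}f$ scaled to have supremum norm one, and put $d\mathbb P_1=(1+\varphi/(2\sqrt n))\,d\mathbb P_0$. The expected costs differ by $c/\sqrt n$. The chi-square divergence between the two samples is at most $e^{1/4}-1$, so their total variation distance is below $1/2$. If $\varepsilon<c/\sqrt n$, the number $\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}f$ would distinguish the two distributions with both error probabilities at most $1/4$. This is impossible. ■

### D. Application to Unit Commitment

The bands can be selected before the schedule $x$ is known. Write $f_x$ for (4). Let $J(x)$ be the first-stage cost plus $\mathbb E_{\mathbb P}f_x$, and let $\hat J(x)$ be the first-stage cost plus $\sup_{\mathbb Q\in\mathcal P}\mathbb E_{\mathbb Q}f_x$.

*Corollary 1:* Let $\bar r\ge2$ bound the dimension of the span of the differences $\pi_i-\pi_j$. Theorem 2 holds for every $f_x$ with $\bar r$ in place of $r$, and with directions and constants independent of $x$. If $x^*$ and $\hat x$ minimize $J$ and $\hat J$ over the same fixed set of schedules, and $\mathbb P\in\mathcal P$, then

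$$J(x^*)\le J(\hat x)\le\hat J(\hat x)\le J(x^*)+\Delta^*,\tag{10}$$

where $\Delta^*$ is the conservatism for the single cost $f_{x^*}$.

*Proof:* Apply Lemma 1 repeatedly to (4). The number of resulting terms is bounded independently of the offsets. Each essential term has $j\le\bar r$, and the linear part of its map $L$ belongs to a fixed finite list. Since $0\in L(\Omega)$, the sets $L(\Omega)$ are uniformly bounded. Allocate directions to every map on the list, include the $\pi_i$, and repeat the proof of Theorem 2. Inequality (10) follows from $J\le\hat J$ and $\hat J(\hat x)\le\hat J(x^*)$. ■

*Remark 2:* If the errors enter redispatch only through the power balance and the limits of $m$ lines, the span has dimension at most $\min\{d,m+1\}$. Removing redundant line limits can therefore improve the guaranteed exponent.

## IV. CASE STUDIES

The examples in this section are analytical.

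### A. A Congested Radial Feeder

Consider buses $1,\dots,d$ on a path. Line $l$ carries power from bus $l+1$ to bus $l$ and is scheduled at its limit. No reserve remains, load shedding has unit price, and wind curtailment is free. Let $\xi$ be the net load errors, with $0\in\operatorname{int}\Omega$. Assume that the line capacities, the load at bus 1 and the curtailable wind at bus $d$ are large relative to $\Omega$.

The aggregates of [1] are, up to sign, $\tilde h^l=\xi_1+\dots+\xi_l$ for $l<d$ and $\tilde s=\xi_1+\dots+\xi_d$. Buses $1,\dots,l$ cannot import more power, so the load shed is at least $\tilde h^l$. It is also at least $\tilde s$ and at least zero. Shedding the largest of these amounts at bus 1 and curtailing the surplus at bus $d$ is feasible. Therefore

$$f=M_d(\tilde h^1,\dots,\tilde h^{d-1},\tilde s).\tag{11}$$

This cost has order exactly $d$. Indeed, a combination of maxima of at most $d$ affine functions is annihilated by some product of directional derivatives, whereas (12) below shows that (11) is not. Thus every order occurs on a radial network.

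For $d=2$, let $(\tilde h^1,\tilde s)$ be uniform on $[-1,1]^2$. The expected shedding is $\int_0^1(1-(1+t)^2/4)\,dt=5/12$. The coupling $\tilde h^1=-\tilde s$ has the same marginals and gives $1/2$. Valid bands on these two aggregates thus overestimate the cost by at least 20% at every sample size.

### B. Required Number of Bands

Table I lists the growth of $k$ that is necessary and sufficient for accuracy $O(n^{-1/2})$, by Theorem 3.

**TABLE I. NUMBER OF BANDS FOR ROOT-$n$ ACCURACY, UP TO CONSTANTS**

| Order | All distributions | Bounded densities |
|---|---|---|
| 2 | $n^{1/4}$ | $n^{1/6}$ |
| 3 | $n^{1/3}$ | $n^{1/4}$ |
| 4 | $n^{3/8}$ | $n^{3/10}$ |
| $r$ | $n^{(r-1)/(2r)}$ | $n^{(r-1)/(2r+2)}$ |

## V. CONCLUSION AND DISCUSSION

A fixed number of scalar bands gives vanishing conservatism over all distributions precisely when the piecewise linear recourse cost has order at most one. One congested line can already violate this condition. For every higher order, (8) and (9) give the best trade-off between bands and data, without logarithmic gaps. For each fixed cost, $o(\sqrt n)$ bands recover root-$n$ accuracy.

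These results have restrictions. The support is bounded and known, and the samples are independent. The constants are not estimated and may grow quickly with the order and the number of price vectors. We count bands and make no claim about the time needed to solve the resulting UC model. Finally, the lower bounds do not apply to ambiguity sets that use joint information, such as Wasserstein balls.

## APPENDIX A
## PROOF OF LEMMA 2

Polynomials that vanish at the given directions are a standard tool in lower bounds for ridge approximation; compare [11], [12]. Here they are combined with a radial factor to obtain compact support and the pointwise bound in (5).

*Step 1: Isolating a corner of the cost.* In the sense of distributions,

$$\sum_l\partial_lM_r(y)=1-\prod_lI[y_l<0],\qquad\partial_1\cdots\partial_r\sum_l\partial_lM_r=\pm\delta_0.\tag{12}$$

Group the essential terms $M_r\circ L$ of $f$ by their flats $L^{-1}(0)$. For one group, choose coordinates in which the flat is $\{y=0\}$. The group sums to $h(y)=\sum_ia_iM_r(A_iy)$ with invertible $A_i$. By (12), a product of $r+1$ directional derivatives maps each summand to a multiple of $\delta_0$. Let $D_0=\partial_{v_1}\cdots\partial_{v_T}$ be the product of all these derivatives. Then $D_0h=P_0(\partial)\delta_0$, where $P_0$ is zero or homogeneous of degree $T-r-1$.

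Suppose $P_0=0$. Change signs so that all $v_i$ lie in an open half-space. Integrating $D_0h=0$ gives, for every $t>0$,

$$\sum_{S\subseteq\{1,\dots,T\}}(-1)^{|S|}\,h\Big(y+t\sum_{i\in S}v_i\Big)=0.$$

For large $t$, the flat of each translate with $S\ne\emptyset$ misses $\Omega$. Lemma 1 then expresses $h$ on $\Omega$ through maxima of at most $r$ affine functions. As $f$ has order $r$, some group must have $P_0\ne0$. Fix such a group.

Choose a point of its flat that is interior to $\Omega$ and lies on none of the other groups' flats. Center and scale the coordinates so that $U\subseteq\Omega$ and $U$ misses those flats. By Lemma 1 on $U$, the function $f-h$ is a combination of maxima of at most $r$ affine functions there. Each such maximum is affine along some nonzero $v$ in the $y$-space, so $\partial_v^2$ annihilates it.

Multiplying $D_0$ and $P_0(\partial)$ by all these operators gives $D_1f(\cdot,z)=P_1(\partial)\delta_0$ on $|y|<1$, for every $|z|\le1$, with $P_1\ne0$. Put $D=D_1^*P_1(\partial)$, where $*$ denotes the formal adjoint, and put $p(\eta)=|P_1(\mathrm i\eta)|^2$. If $p$ has degree $a$, then $D$ is homogeneous of order $a+r+1$. For every smooth $\tau$ supported in $|y|<1$,

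$$\int f(y,z)\,D\tau(y)\,dy=(2\pi)^{-r}\int p(\eta)\hat\tau(\eta)\,d\eta.\tag{13}$$

*Step 2: Hiding from the aggregates.* Write $\theta_j\cdot\xi$ as $\vartheta_j\cdot y$ plus an affine function of $z$. Let $m\ge1$ be the least integer with $N=\binom{m+r-1}{r-1}\ge2k$. Then $m\le Ck^{1/(r-1)}$.

The real homogeneous polynomials of degree $m$ form an $N$-dimensional space. Choose a basis $q_1,\dots,q_N$, orthonormal for the uniform probability measure on the sphere, whose first $N-k$ members vanish at all $\vartheta_j$. Rotation invariance gives $\sum_iq_i^2=N$ on the sphere. Thus $q=N^{-1}\sum_{i\le N-k}q_i^2$ vanishes at all $\vartheta_j$. On the sphere it takes values in $[0,1]$ and has mean at least $1/2$.

Fix a smooth radial probability density $\phi$ supported in $|y|\le1/4$ with $\hat\phi\ge0$. We also write $\hat\phi$ as a function of the radius. Fix a smooth probability density $\kappa$ supported in $[1/2,1]$, and define

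$$B(u)=\sum_{j=m}^{2m}\binom{2m}{j}u^j(1-u)^{2m-j},\qquad\beta(\rho)=\int\kappa(\lambda)B\big(1-\hat\phi(\lambda\rho/m)\big)\,d\lambda.$$

We have $0\le B\le1$ on $[0,1]$ and $B\ge1/2$ on $[1/2,1]$. Take $R=C_0m$, with the constant $C_0\ge1$ large enough that $\beta(\rho)\ge1/2$ for $\rho\ge R/2$. Define

$$\hat\tau(\eta)=q(\eta/|\eta|)\,\beta(|\eta|)\,\hat\phi(\eta/R),\qquad\nu=R^{-a-2r-1}D\tau.\tag{14}$$

The function $\tau$ is real and smooth. We check its support. By Newton's theorem, the potential of $\delta_0-\phi$ vanishes outside $|y|\le1/4$. Hence $(1-\hat\phi(\eta))/|\eta|^2$ is the transform of a function supported in that ball.

Every term of $B(1-\hat\phi(\lambda\eta/m))$ has $2m$ factors, and at least $m$ of them equal $1-\hat\phi(\lambda\eta/m)$. These absorb the denominator in $q(\eta/|\eta|)=q(\eta)/|\eta|^{2m}$. Multiplication by the polynomial $q(\eta)$ does not enlarge the support. Therefore $\tau$ is supported in the ball of radius $2m/(4m)+1/(4R)\le3/4$.

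Finally, $\hat\nu$ vanishes on every line $\mathbb R\vartheta_j$, including at the origin. The mass and the $k$ marginals of $\mu$ are therefore zero.

*Step 3: Estimates.* There is $c_1>0$, depending only on $p$, such that $p\ge c_1$ outside a subset of the sphere of measure at most $1/4$. So $pq$ has spherical mean at least $c_1/4$. The integrand on the right of (13) is nonnegative, and the shell $R/2\le|\eta|\le R$ contributes at least $cR^{a+r}$. This proves the first bound in (5). The third follows from Plancherel's theorem and $0\le\hat\tau(\eta)\le\hat\phi(\eta/R)$.

For the second, polar coordinates give

$$|\nu(y)|\le C\int_{|\vartheta|=1}\Big|\int_0^\infty A(\rho)e^{\mathrm i\rho R\vartheta\cdot y}d\rho\Big|\,d\vartheta,\qquad A(\rho)=\rho^{a+2r}\beta(R\rho)\hat\phi(\rho).$$

Substitute $u=\lambda\rho$ in the definition of $\beta$ and differentiate the factor $\kappa(u/\rho)/\rho$. This shows $|\rho^j\beta^{(j)}(\rho)|\le C$ for $j\le2$, uniformly in $m$. Thus $A$ and $A''$ have bounded $L^1$ norms, and $A(0)=A'(0)=0$. The inner integral is consequently at most $C(1+R|\vartheta\cdot y|)^{-2}$ in modulus.

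For $r\ge2$, the set $\{|\vartheta\cdot y|\le t|y|\}$ has spherical measure at most $Ct$. Integrating over the sphere gives $|\nu(y)|\le C/(1+R|y|)$. ■

## APPENDIX B
## PROOF OF LEMMA 3

The selection of frequency boxes below follows hyperbolic cross approximation [16]. Randomly dilated lattices are borrowed from numerical integration [17].

Put $m=r-1$ and let $N$ be large. It suffices to use $O(N^m)$ directions and obtain errors $O(N^{-r})$ in (a) and $O(N^{-r-1})$ in (b). All constants here depend only on $r$.

Let $G$ be the largest power of two not exceeding $N^{1/(4m^2)}$. A *box* is a vector $b\in\{1,2,4,\dots\}^r$. Write $by=(b_ly_l)_l$ and $\bar b_l=\max\{b_l,G\}$. The box is *small* if $\prod_l\bar b_l\le N^r$, and *large* otherwise. A uniform error $O(N^{-r-1})$ is *negligible*, because it can be absorbed by adding a constant to $e$. In particular, an error that is $O(G^{-A})$ for every $A$ is negligible.

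A *bump* is a real function with spectrum in $[-2,2]^r$ whose transform has derivatives of each order bounded by constants independent of $N$ and of the boxes.

We use the following fact. For any bounded family of Schwartz functions $\Phi$, there is a Schwartz function $F\ge0$, with spectrum in the cube of radius 2, such that

$$F(x)\ge|\Phi(x')|\quad\text{for all }\Phi\text{ and all }|x'|\ge|x|.\tag{15}$$

To obtain it, convolve the rapidly decreasing function $\sup_\Phi\sup_{|x'|\ge|x|-1}|\Phi(x')|$ with a nonnegative Schwartz function that has such a spectrum and has integral at least one over the unit ball.

*Step 1: Decomposition into bumps.* Set $x_0=0$, $\partial_0=-\sum_{l\ge1}\partial_l$ and, for a frequency $\omega$, $\omega_0=-\sum_{l\ge1}\omega_l$. For each pair $0\le i<j\le r$, use the coordinates $y=(x_l-x_j)_{l\ne j}$, ordered so that $y_1=x_i-x_j$. This change preserves volume and maps $K$ into $[-1,1]^r$. Its dual coordinates are $\eta=(\omega_l)_{l\ne j}$. Since $M_r(x)=x_j+M_r(y)$, (12) gives

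$$-\partial_i\partial_jM_r=\delta_0(y_1)\prod_{l\ge2}I[y_l<0].\tag{16}$$

Take a smooth even $\psi:\mathbb R\to[0,1]$ equal to one on $[-1,1]$ and supported in $[-2,2]$. Put $\psi_1=\psi$ and $\psi_R(t)=\psi(t/R)-\psi(2t/R)$ for $R=2,4,\dots$. The open sets $\{\omega_i\omega_j\ne0\}$ cover the sphere. Let $\chi_{ij}$ be a subordinate smooth even partition of unity, extended homogeneously with degree zero.

The multiplier $\sum_{i<j}\chi_{ij}(\omega)\psi(\omega_i)$ is smooth, compactly supported and equal to one near zero. As $M_r$ is Lipschitz, applying the dilates of this multiplier gives smooth functions that converge uniformly to $M_r$. By telescoping, $M_r$ is a smooth function plus the pieces with multipliers $\chi_{ij}(\omega)\psi_R(\omega_i)$, $R\ge2$.

Each piece is the convolution of (16) with a kernel whose transform is

$$\frac{\chi_{ij}(\omega)\psi_R(\omega_i)}{\omega_i\omega_j}=R^{-2}W(\eta/R).$$

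Here $W$ is smooth, compactly supported, independent of $R$, and zero unless $1/2\le|\eta_1|\le2$.

Replace each indicator in (16) by $H(y_l)=I[y_l<0]\psi(y_l/3)$. On $[-2,2]^r$ this changes the piece, and each of its derivatives, by $O(R^{-A})$ for every $A$. The total change is therefore smooth near $K$. Since $H'+\delta_0$ is smooth and compactly supported, $|\hat H^{(s)}(t)|\le C_s(1+|t|)^{-1-s}$ for all $s\ge0$.

Now insert $1=\sum_{b_l}\psi_{b_l}(\eta_l)$ for each $l\ge2$. On $K$ we obtain

$$M_r=g_0+\sum_{i<j}\ \sum_{R=2,4,\dots}\ \sum_{b:\ b_1=R,\ b_l\le CR}R^{-1}\Phi_b(by),\tag{17}$$

where $g_0$ is smooth near $K$ and

$$\hat\Phi_b(\zeta)=W(b\zeta/R)\prod_{l\ge2}b_l\hat H(b_l\zeta_l)\psi_{b_l}(b_l\zeta_l).$$

The bounds on $\hat H$ show that each $\Phi_b$ is a bump with spectrum in $|\zeta_1|\ge1/2$. There are $O(\log^mR)$ terms at scale $R$, so the weights $R^{-1}$ in (17) have a finite sum.

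Extend $g_0$ from $K$ to a smooth periodic function and keep the Fourier modes whose indices are at most $G$ in modulus. This gives a ridge sum with $O(G^r)=O(N^m)$ directions, bounded variation and negligible error. The same directions serve for any function with uniformly bounded derivatives of each order.

*Step 2: Periodization.* Let $\Phi(t,z)$, with $(t,z)\in\mathbb R\times\mathbb R^m$, be a bump whose $t$-frequencies have modulus at least $1/2$. Fourier inversion gives

$$\Phi(t,z)=\int_{1/2\le|\rho|\le2}e^{\mathrm i\rho t}\phi_\rho(\rho z)\,d\rho,\qquad\hat\phi_\rho(u)=\frac{|\rho|^m}{2\pi}\hat\Phi(\rho,\rho u).$$

The $\phi_\rho$ form a bounded Schwartz family with spectra in $[-4,4]^m$. Let $\Lambda\subset\mathbb R^m$ be a rotated rectangular lattice with all periods at least one, and let $\Lambda^*=\{u:u\cdot\Lambda\subseteq2\pi\mathbb Z\}$. By Poisson summation, replacing $\phi_\rho$ by its periodization over $\Lambda$ yields

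$$\Phi^\Lambda(t,z)=\frac1{\det\Lambda}\sum_{u\in\Lambda^*}\int\hat\phi_\rho(u)e^{\mathrm i\rho(t+u\cdot z)}d\rho.\tag{18}$$

This is a real ridge sum on the $O(\det\Lambda)$ directions $(1,u)$ with $u\in\Lambda^*\cap[-4,4]^m$. The integrals are uniformly Schwartz functions of $t+u\cdot z$, so $V(\Phi^\Lambda)\le C$. With $F$ from (15) for the family $\phi_\rho$,

$$|\Phi-\Phi^\Lambda|(t,z)\le\int_{-2}^2\Sigma(\rho z)\,d\rho,\qquad\Sigma(\zeta)=\sum_{\lambda\in\Lambda\setminus\{0\}}F(\zeta+\lambda).\tag{19}$$

*Step 3: Small boxes.* We show that one set of $O(N^m)$ directions approximates $\Psi(b'y)$ on $K$, with negligible error and bounded variation, for every bump $\Psi$ and every small box $b'$.

In coordinate $l$, partition the spectrum using the $\psi_{b_l}$ with $b_l<b'_l$, and assign the remainder to $b_l=b'_l$. This gives

$$\Psi(b'y)=\sum_{b\le b'}\Big(\prod_l\frac{b_l}{b'_l}\Big)\Psi_b(by).$$

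The weights sum to at most $2^r$ and every $b$ is small. Each $\Psi_b$ is a bump whose $l$th frequency has modulus at least $1/2$ whenever $b_l\ge2$.

Treat $b=(1,\dots,1)$ like $g_0$. For any other $b$, let a coordinate with largest $b_l$ play the role of $t$, and use periods $4\bar b_l$ in the remaining coordinates. On $K$ we have $|\rho z_l|\le2b_l$, so $|\rho z+\lambda|\ge|\lambda|/2$ in (19). All periods exceed $G$, so the error is negligible. The directions depend only on $b$, and their number is at most a constant times the product of the remaining $\bar b_l$.

Sum these products over the small boxes with largest coordinate $R$. For $R\le N$ the sum is at most $C(R+G\log N)^m$. For $R>N$, each product is at most $N^r/R$. With $\epsilon=1/(2r)$, the sum is then at most

$$C(N^r/R)^{1-\epsilon}\Big(\sum_{b_l\le R}\bar b_l^{\,\epsilon}\Big)^m\le C(N^r/R)^{1-\epsilon}R^{m\epsilon}=CN^m(N/R)^{1/2}.$$

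Summation over dyadic $R$ gives $O(N^m)$ directions. This disposes of all terms of (17) with small boxes.

*Step 4: Counting large boxes.* A large box in (17) has $R\ge cN$ and $cN^r/R^m\le\bar b_l\le CR$ for all $l$. Put $\gamma=2+R/N$.

If all $b_l\ge G$, each $b_l$ lies in $[cR\gamma^{-r},CR]$. Otherwise $G\ge cN^r/R^m$, which implies $N\le C\gamma^{2m}$. In that case $\log R\le C\log\gamma$ and $G^m\le C\gamma^{1/2}$. It follows that there are $O(\log^m\gamma)$ large boxes at scale $R$, and each satisfies

$$\prod_l(\bar b_l/b_l)\le C\gamma^{1/2}.\tag{20}$$

*Step 5: Proof of (b).* Omit the large boxes from $g$. For each of them, halve coordinates that exceed $G$, one at a time, until a small box $b'$ is first reached. Then $\prod_l\bar b'_l>N^r/2$, and (20) gives $\prod_lb'_l\ge cN^r\gamma^{-1/2}$.

By (15), one nonnegative bump $F_1$ satisfies $|\Phi_b(by)|\le F_1(b'y)$ for all these boxes. Approximate each $R^{-1}F_1(b'y)$ by Step 3. Let $e$ be the sum of the approximations plus a constant covering all negligible errors. No new directions are needed, and (6) holds because the weights are summable. Moreover,

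$$\int_Ke\le CN^{-r-1}+C\sum_{R\ge cN}R^{-1}N^{-r}\gamma^{1/2}\log^m\gamma\le CN^{-r-1}.$$

*Step 6: Proof of (a).* The large-box terms with $R>N^{2m+1}$ have total supremum norm $O(N^{-2m})=O(N^{-r})$. Cover them by a constant in $e$.

For each remaining large box, put $L=N(N/R)^{1/(2m)}\ge1$. Draw $\ell$ uniformly from $[L,2L]$ and, independently, a uniformly distributed orthogonal matrix $Q$. Let $\Lambda=\ell Q\mathbb Z^m$, and add $R^{-1}\Phi_b^\Lambda(by)$ to $g$.

We must majorize (19) by a ridge sum whose mean is small at every point. The full periodization of $F$ has few frequencies, but it has a peak at the origin for every draw. We suppress this peak with a short trigonometric factor.

Write $by=(t,z)$. On $K$, the arguments of $\Sigma$ in (19) satisfy $|\zeta|\le C_1R$. Choose an integer $1\le T\le C\log\gamma$ with $2^{T-1}L\ge C_1R$, and put

$$S(\zeta)=\sum_{j=1}^T\sum_{l=1}^m\sin^{2m}\!\Big(\frac{\pi(Q^\top\zeta)_l}{2^j\ell}\Big).$$

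For all $\zeta$,

$$0\le S(\zeta)\le C\min\{T,(|\zeta|/L)^{2m}\}.\tag{21}$$

Let $|\zeta|\le C_1R$. If $|Q^\top\zeta|_\infty\ge\ell/2$, one of the sine arguments has modulus in $[\pi/4,\pi/2]$, so $S(\zeta)\ge2^{-m}$. Otherwise $|\zeta+\lambda|\ge|\lambda|/2$ for all $\lambda\in\Lambda$, so $\Sigma(\zeta)\le C_2L^{-m}$. In both cases,

$$\Sigma(\zeta)\le E(\zeta):=2^mS(\zeta)\sum_{\lambda\in\Lambda}F(\zeta+\lambda)+C_2L^{-m}.\tag{22}$$

By Poisson summation, $E$ is a nonnegative trigonometric sum with $O(TL^m)$ frequencies, and the moduli of its coefficients sum to $O(T)$. Consequently

$$e_b=R^{-1}\int\psi(\rho/2)E(\rho z)\,d\rho$$

is a ridge sum with $O(TL^m)$ directions and variation $O(T/R)$. By (19) and (22), it majorizes the error of this box on $K$ for every draw.

It remains to bound its mean. For $v\in\mathbb Z^m\setminus\{0\}$, the density of $\ell Qv$ at a point $u$ is at most $C|u|^{-m}$, and it is zero unless $|v|\le|u|/L$. At most $C(|u|/L)^m$ nonzero $v$ satisfy this condition. The densities therefore sum to at most $CL^{-m}$, and

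$$\mathbb E\,\Sigma(\zeta)\le CL^{-m}\int F\qquad\text{for every }\zeta.$$

The term $\lambda=0$ in (22) is at most $CL^{-2m}$, by (21) and the decay of $F$. Hence $\mathbb E\,E(\zeta)\le CTL^{-m}$ everywhere, and $\mathbb E\,e_b\le CTR^{-1}L^{-m}$.

Let $e$ be the sum of the $e_b$ and the constants introduced above. By Step 4 and $L^m=N^m(N/R)^{1/2}$, the number of new directions is at most

$$CN^m\sum_{R\ge cN}(N/R)^{1/2}\log^r\gamma\le CN^m.$$

The added variation is at most $C\sum_{R\ge cN}R^{-1}\log^r\gamma\le C$. Finally, for every $x\in K$,

$$\mathbb E\,e(x)\le CN^{-r}+CN^{-r}\sum_{R\ge cN}(N/R)^{1/2}\log^r\gamma\le CN^{-r}.$$

This completes the proof. ■
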